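# Which peaks can be detected? Locally minimax multiple testing for arbitrary spatial arrangements in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of peak detection in Gaussian white noise is determined as a function of the spatial arrangement of the peaks, in any dimension. Each set of peaks has a value, its log-likelihood ratio, and a cost, a volume in scale space. For separated peaks, it is shown that no procedure with a moderate number of false discoveries finds appreciably more than the set of largest net value. This remains true if the procedure is told all heights, widths and shapes, and all distances between peaks to within one percent. A tree algorithm finds this set without knowing the number or arrangement of the peaks, in two settings. The first is a lattice of $n$ normal means, where the mean vector is arbitrary, no tuning is needed and the false discovery rate is controlled in finite samples. The second consists of smooth, well-separated peaks of unknown widths and shapes, whose signal-to-noise ratios are large and known up to a constant factor. The bounds neglect a vanishing fraction of the peaks and allow a small tolerance in each log-likelihood ratio, which on the lattice need only outgrow $\log\log n$. For identical peaks in one dimension, the average squared detection threshold is governed by the geometric mean of the gaps, whereas any common height threshold is limited by their arithmetic mean.

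## 1. Introduction

Peaks in spatial and temporal data are rarely spread evenly. Neurons fire in bursts, bursts are grouped into episodes, and active sites in an image gather in regions of many sizes. A weak peak with close neighbors ought to be easier to find than an isolated one, because fewer places have to be searched. This paper asks how much easier it is, for a given but unknown arrangement, and whether one procedure can collect the whole gain.

Schwartzman, Gavrilov and Adler (2011) cast peak detection as a multiple testing problem. Their STEM algorithm smooths the data and applies the Bonferroni or Benjamini–Hochberg (BH) procedure [Benjamini and Hochberg (1995)] to the local maxima. They proved asymptotic error control and power consistency when the squared signal-to-noise ratio (SNR) dominates the logarithm of the domain size, and they left open the adaptation to peaks of different widths. Cheng and Schwartzman (2017) extended the method to random fields. Mor Waknin and Shkolnisky (2026) obtained the worst-case order of the SNR needed for known templates. All of these procedures compare the candidates with one common threshold.

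Exact constants are known for the least favorable arrangement. If $J$ out of $n$ normal means have size $\sqrt{2\log(n/J)}+z$, the minimax power tends to $\Phi(z)$ [Abraham, Castillo and Roquain (2024), sharpening Arias-Castro and Chen (2017)]. Sharp results also exist for one signal of unknown width [Dümbgen and Spokoiny (2001)], for global testing against contiguous blocks [Kou and Walther (2022)] and for certain change-point arrangements [Davis and Walther (2026)]. Other methods gain power from clustering through a hidden Markov model [Sun and Cai (2009)] or through estimated local weights [Li and Barber (2019), Cai, Sun and Xia (2022)]. We know of no earlier result that gives the best possible power for an arbitrary arrangement.

Here the answer is given by an optimization problem. Peak $j$ has a log-likelihood ratio $\ell_j$, and a set $A$ of peaks has a search cost $H(A)$. In one dimension, with a common half-width $h$, this cost is essentially the sum of $\log(\text{gap}/h)$ over the gaps between consecutive members of $A$. The detectable peaks are those in the set maximizing
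$$\sum_{j\in A}\ell_j-H(A).$$
Theorem 5 shows, for any separated peaks, that no procedure finds many peaks outside this set, even with almost complete knowledge of the signal. Theorem 4 shows that nearly all peaks inside it are found by the following steps:

1. *Multiscale smoothing*: compute statistics on a tree of dyadic cubes.
2. *Pooling*: pass the evidence up the tree, paying a fixed price for each cube.
3. *Candidate peaks*: keep the statistics that are selected by a clear margin, one for each peak.
4. *Multiple testing*: report the candidates if they are numerous enough to control the false discovery rate (FDR).

On a lattice, Theorem 4 makes no assumption on the means. In the continuum, it requires smooth peaks that are separated by a constant multiple of their widths and have large SNRs of a known order of magnitude. Both theorems allow a tolerance in each $\ell_j$. In the continuum, and on the lattice at SNRs of order $\sqrt{\log n}$, the tolerance amounts to a vanishing fraction of one noise standard deviation.

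For evenly spread peaks, the result gives back the $\Phi(z)$ law, now with unknown and unequal widths and shapes. For other arrangements the limit is different. Bursts of $k$ peaks need an SNR that is smaller by the factor $\sqrt k$. Some self-similar trains of $J$ peaks are recovered as soon as the SNR diverges, while a common threshold needs an SNR of about $\sqrt{2\log J}$.

Several tools are borrowed. Tree-penalized thresholding goes back to Donoho (1997), and penalties based on code lengths to Birgé and Massart (2001) and Huang, Zhang and Metaxas (2011), among others. Prize-collecting trees were used for structured sparsity by Hegde, Indyk and Schmidt (2015), and randomly shifted grids by Arora (1998). The FDR proof combines conditioning on selection [Lee et al. (2016)] with self-consistency [Blanchard and Roquain (2008)]. The closest result in spirit is that of Lee, Pernice, Rajaraman and Zadik (2025), who show that a known dense graph planted in a random graph is recovered in nested layers. Our lower bound shares with theirs the planting argument of Achlioptas and Coja-Oghlan (2008). In the present problem the pattern is unknown to the algorithm, and the main point is that knowing it approximately is worth almost nothing.

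## 2. Theory

### 2.1. The model

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$, with the maximum-norm distance $|\cdot|$ and open balls $\mathbb B(t,r)$. A domain of side $L$ is covered by measuring lengths in units of $L$. We observe
$$dY(t)=\mu(t)\,dt+dW(t),\qquad \mu=\sum_{j=1}^J a_jg_j,\tag{1}$$
where $W$ is standard Gaussian white noise, $J\ge1$, $a_j>0$ and $\|g_j\|=1$ in $L^2$. Thus $a_j$ is the SNR of peak $j$ under its matched filter. The support $S_j=\{g_j\ne0\}$ lies in $\mathbb B(t_j,h_j)$, where $0<h_j\le1/4$. The peaks are *separated*, meaning that
$$|t_i-t_j|\ge2(h_i+h_j),\qquad i\ne j.\tag{2}$$
They need not be positive or unimodal. For $A\subset[J]=\{1,\dots,J\}$, write $\mu_A=\sum_{j\in A}a_jg_j$.

In the *lattice model* we observe independent $Y_x\sim N(\theta_x,1)$ at the $n=2^{md}$ sites of the grid of spacing $2^{-m}$ in $\mathbb T$. The peaks are the sites with $\theta_x\ne0$, with $a_j=|\theta_{t_j}|$ and $h_j=2^{-m}/4$. This is the special case of (1) and (2) in which each $g_j$ is, up to sign, a known bump centered at a site.

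For the algorithm in the continuum, fix an integer $s>d/2$ and a number $K\ge1$, and consider two conditions.

**(C1)** $g_j(t)=h_j^{-d/2}f_j((t-t_j)/h_j)$, where $f_j:\mathbb R^d\to\mathbb R$ vanishes outside $(-1,1)^d$ and has weak partial derivatives of all orders up to $s$ bounded by $K$.

**(C2)** $a\le a_j\le Ka$ for all $j$, and $|t_i-t_j|\ge\kappa(h_i+h_j)$ for $i\neq j$.

The constant $\kappa$, and the constants $b,c,\eta$ used below, depend only on $(d,s,K)$. They are fixed in Section 5.3.

### 2.2. The SPAN algorithm

Draw $U$ uniformly from $\mathbb T$, independently of the data. The *dyadic cubes* $U+2^{-k}(i+[0,1)^d)$, with $k\ge0$ and $i\in\mathbb Z^d$, form a tree with root $\mathbb T$. The algorithm uses statistics $Y_x=\theta_x+\xi_x$, where the $\xi_x$ are independent standard normal given $U$. Each index $x$ is attached to a dyadic cube $Q_x$ of side $\gamma_x$.

In the lattice model the $Y_x$ are the observations, and $Q_x$ is the cube of side $2^{-m}$ that contains $x$.

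In the continuum, $Y_x=\int\psi_x\,dY$, where $\{\psi_x\}$ is a piecewise polynomial orthonormal basis of $L^2(\mathbb T)$ as in Alpert (1993). Let $\mathcal P$ be the polynomials of degree less than $s$. To each cube $Q$ we attach an orthonormal basis of the functions on $Q$ that belong to $\mathcal P$ on every child of $Q$ and are orthogonal to $\mathcal P$. To the root we also attach an orthonormal basis of $\mathcal P$. For $s=1$ this is the Haar basis. Only the coefficients with $\gamma_x\ge2^{-m}$ are computed.

We call the procedure SPAN (Spatial Pooling Across Neighborhoods).

**Algorithm 1 (SPAN algorithm).** Given $a\ge2$ and $\alpha\in(0,1)$, put $\delta=a^{-2}$, $\lambda=8\log a$ and $\beta=(d\log2+\delta)/(1-\delta)$.

1. *Multiscale smoothing*: compute the $Y_x$.
2. *Pooling*: from the cubes of side $2^{-m}$ upward, compute
$$\operatorname{Gain}(Q)=\sum_{x:\,Q_x=Q}(Y_x^2/2-\lambda)_++\sum_{Q'\text{ child of }Q}\operatorname{Gain}(Q')_+-\beta,$$
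omitting the second sum at the finest level. Define the *margins*
$$m_x=\min\Big\{Y_x^2/2-\lambda,\ \min_{Q\supset Q_x}\operatorname{Gain}(Q)\Big\},$$
and put $\hat M=\{x:m_x>0\}$ and $M^\circ=\{x:m_x\ge\lambda\}$.
3. *Candidate peaks*: in the lattice model, accept every site in $M^\circ$. In the continuum, let the *window* $Q_x^*$ be the ball of radius $3b\gamma_x$ about the center of $Q_x$. Go through the $x\in M^\circ$ with $|Y_x|\ge ca$ in order of increasing $\gamma_x$, and accept $x$ if its window misses all previously accepted windows. Its location is the center of the dyadic cube $P\subset Q_x^*$ of side $\eta\gamma_x$ that maximizes $|\int_PdY|$.
4. *Multiple testing*: report the accepted locations if there are at least $e^{-\lambda}|\hat M|/\alpha$ of them. Otherwise report nothing.

Step 2 takes two passes over the tree, so its running time is linear in the number of statistics.

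### 2.3. The detectable set

Define the *search cost* of $A\subset[J]$ by
$$H(A)=d\int_0^1\operatorname{vol}\Big(\bigcup_{j\in A:\,h_j\le r}\mathbb B(t_j,r/2)\Big)\frac{dr}{r^{d+1}}.\tag{3}$$
Up to the factor $d$, this is the hyperbolic volume of the union of the cones above the peaks in scale space. Being the measure of a union, $H$ is submodular: $H(A\cup B)+H(A\cap B)\le H(A)+H(B)$. It also has an elementary description.

**Proposition 2.** *Suppose that the balls $\mathbb B(t_j,h_j)$ are disjoint, and list $A$ in order of nondecreasing $h_j$. Let $r_j$ be the distance from $t_j$ to the nearest earlier center, with $r_j=1$ for the first. Then*
$$0\le H(A)-\sum_{j\in A}d\log(r_j/h_j)\le d^2|A|.$$

The log-likelihood ratio of peak $j$ is
$$\ell_j=a_j\int g_j\,dY-a_j^2/2=a_j^2/2+a_jZ_j,$$
where the $Z_j$ are independent standard normal. Put $\ell(A)=\sum_{j\in A}\ell_j$ and $F(A)=\ell(A)-H(A)$. For a tolerance $\Delta\in\mathbb R$, the *detectable set* and its expected relative size are
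$$A(\Delta)=\mathop{\arg\max}_{A\subset[J]}\{F(A)-\Delta|A|\},\qquad \pi(\Delta)=\mathrm E|A(\Delta)|/J.\tag{4}$$
The maximizer is almost surely unique. The tolerance has the same effect as lowering each standardized height $\int g_j\,dY$ by $\Delta/a_j$.

### 2.4. Error definitions

A procedure, possibly randomized, reports a finite number $R$ of locations. Let $D$ be the set of peaks whose support contains a reported location, and let $V=R-|D|$. Thus $V$ counts the locations outside the signal as well as repeated reports of one peak. Define
$$\operatorname{Power}=\frac{\mathrm E|D|}{J},\qquad \operatorname{FDR}=\mathrm E\Big[\frac V{R\vee1}\Big],\qquad \operatorname{Risk}=\frac{\mathrm E[V+J-|D|]}{J}.$$
In the lattice model these are the usual power, FDR and normalized Hamming risk.

A general $\mu\in L^2(\mathbb T)$ is not a sum of separated peaks. For such a signal we call a report of Algorithm 1 *empty* if $\mu$ vanishes on its window. We write $\operatorname{FDR}_0$ for the expected proportion of empty reports.

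### 2.5. Control of FDR

**Theorem 3.** *For every $m$, $a\ge2$ and $\alpha\in(0,1)$, Algorithm 1 has $\operatorname{FDR}\le\alpha$ for every mean vector in the lattice model. In the continuum it has $\operatorname{FDR}_0\le\alpha$ for every $\mu\in L^2(\mathbb T)$.*

The proof, in Section 5.2, shows that $e^{-m_x}$ acts as a $p$-value conditional on the selection of $x$.

### 2.6. Power

**Theorem 4.** *Consider either of the following settings.*

(a) *The lattice model, with any nonzero mean vector, $a=\sqrt{\log n}$ and $\Lambda=\log a$.*

(b) *Model (1) under (C1) and (C2), with $2^{-m}\le a^{-2}\min_jh_j$ and $\Lambda=a^q\log a$, where $2d/(2s+d)<q<1$.*

*There are constants $a_0$ and $C$ such that, for $a\ge a_0$, $a^{-6}\le\alpha<1$ and $0<\Delta\le a^2$, Algorithm 1 satisfies*
$$\mathrm E|A(\Delta)\setminus D|\le CJ\Lambda/\Delta,\qquad \mathrm EV\le CJ\Lambda/a^2.\tag{5}$$
*In particular, $\operatorname{Power}\ge\pi(\Delta)-C\Lambda/\Delta$. The constants depend only on $d$ in* (a), *and only on $(d,s,K,q)$ in* (b).

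The proof is in Section 5.3. The bounds are uniform in the number, widths and arrangement of the peaks, and the algorithm does not depend on $\Delta$. In (a), the parameter $a$ is unrelated to the sizes of the means. In (b), no relation is assumed between the SNR and the size of the search space.

### 2.7. Optimality

No lower bound can hold at a single signal, since a procedure could simply output its peaks. We therefore allow a slight uncertainty. Let $\mathcal N_\varepsilon(\mu)$ consist of the signals obtained by translating the peaks of $\mu$ so that each distance $|t_i-t_j|$ changes by a factor in $[1-\varepsilon,1+\varepsilon]$. In the lattice model the peaks must stay on the lattice. Under $\mu'\in\mathcal N_\varepsilon(\mu)$, we form (4) from the cost $H$ of $\mu$ and the log-likelihood ratios of the translated peaks. Then $\pi$ does not depend on $\mu'$.

**Theorem 5.** *Let $\mu$ satisfy (1) and (2), or let it be a nonzero lattice signal. Let $0<\varepsilon\le1/2$ and $\Delta\ge2$. For every procedure, even one that knows $\mu$, there is $\mu'\in\mathcal N_\varepsilon(\mu)$ under which*
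$$\mathrm E|D\setminus A(-\Delta)|\le\frac J\Delta\Big\{C\log\frac1\varepsilon+\log\Big(1+\frac{\mathrm EV}J\Big)\Big\}.\tag{6}$$
*There is also $\mu''\in\mathcal N_\varepsilon(\mu)$ under which*
$$\operatorname{Power}\le\pi(-\Delta)+\operatorname{FDR}+C\Delta^{-1}\log(\Delta/\varepsilon).\tag{7}$$
*The constant $C$ depends only on $d$.*

The proof is in Section 5.4. By (6), as $\Delta\to\infty$ with $\varepsilon$ fixed, even $Je^{o(\Delta)}$ false discoveries buy only $o(J)$ peaks outside $A(-\Delta)$. Together, the two theorems give the main result.

**Corollary 6.** *Assume the conditions of Theorem 4, with $2\kappa$ in place of $\kappa$ in setting* (b). *For $0<\varepsilon\le1/2$ and $2\le\Delta\le a^2$,*
$$1-\pi(-\Delta)-\frac{C\log(1/\varepsilon)}\Delta\ \le\ \inf_{\text{procedures}}\ \sup_{\mathcal N_\varepsilon(\mu)}\operatorname{Risk}\ \le\ \sup_{\mathcal N_\varepsilon(\mu)}\operatorname{Risk}(\mathrm{SPAN})\ \le\ 1-\pi(\Delta)+\frac{C\Lambda}\Delta.$$

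For fixed $\varepsilon$, the remainders vanish with $\Delta=(\log\log n)^2$ in (a), and with $\Delta=a^p$, $q<p<1$, in (b). The shifts $\Delta/a_j$ then tend to zero in (b), and they do so in (a) for all means much larger than $(\log\log n)^2$. On the lattice, (7) and Theorem 3 give the same bounds for the risk $\operatorname{FDR}+1-\operatorname{Power}$, with $\log(\Delta/\varepsilon)$ in place of $\log(1/\varepsilon)$ and an extra $\alpha$ on the right.

In Theorems 4 and 5 and Corollary 6, $H$ may be replaced by any submodular $\tilde H$ with $\max_A|\tilde H(A)-H(A)|\le C_0J$. The constants then also depend on $C_0$. This is explained after Lemma 12.

## 3. Consequences and examples

### 3.1. Equal peaks

When the SNRs are equal, the arrangement gives each peak a threshold of its own. Let $A_y$ be the largest maximizer of $y|A|-H(A)$, and define $u_j>0$ by $u_j^2/2=\inf\{y:j\in A_y\}$. The sets $A_y$ form the classical principal chain of a submodular function [Fujishige (1980)].

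**Proposition 7.** *The thresholds satisfy $\sum_ju_j^2/2=H([J])$. Let $G(y)=\#\{j:u_j^2\le y\}/J$. If all $a_j=a$, then for $|\Delta|\le a$ and $\omega\ge1$,*
$$G(a^2-4\omega a)-1/\omega\le\pi(\Delta)\le G(a^2+4\omega a)+1/\omega.$$
*If $d=1$ and all $h_j=h$, then*
$$\frac1J\sum_ju_j^2=2\log\frac{\text{geometric mean of the gaps between centers}}{h}+2-\frac2J.\tag{8}$$

### 3.2. Comparison with a common threshold

The arithmetic mean of the gaps is $1/J$. It limits STEM, whichever correction is used and whatever the arrangement.

**Proposition 8.** *Let $d=1$ and $h_j=h$, and put $u_*=\sqrt{2\log\{1/(Jh)\}}$. Smooth the data at bandwidth $h$ with a fixed smooth kernel supported in $[-1,1]$, and report all local maxima above a threshold that may depend on the data. If $u_*-\max_ja_j\to\infty$, then $\operatorname{Power}\le\operatorname{FDR}+o(1)$.*

### 3.3. Three arrangements

Assume the conditions of Corollary 6 in setting (b), with $a\to\infty$, $\Delta=a^p$ and $\varepsilon$ fixed. By the *optimal power* we mean one minus the local minimax risk. In each example SPAN attains it up to $o(1)$.

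**Example 9 (Evenly spread, unequal peaks).** Suppose that $h_j\le J^{-1/d}$ and that the centers are at least $c_0J^{-1/d}$ apart, for a fixed $c_0\in(0,1]$. The balls in (3) are disjoint for $r\le c_0J^{-1/d}$. Larger $r$ contribute $O(J)$, because the volume is at most $1$. Hence
$$H(A)=\sum_{j\in A}\log\frac1{Jh_j^d}+O(J),$$
and (4) separates over the peaks. The optimal power is
$$\frac1J\sum_{j=1}^J\Phi\Big(a_j-\sqrt{2\log\{1/(Jh_j^d)\}}\Big)+o(1).$$
For equal widths this agrees with the formula of Abraham, Castillo and Roquain (2024). Unknown shapes and unknown, unequal widths cost nothing asymptotically.

**Example 10 (Bursts).** Let $d=1$, $a_j=a$ and $h_j=h$. Place the peaks in $J/k$ equally spaced bursts of $k$ peaks each. Let $k$ be fixed, let the spacing within a burst be a fixed multiple of $h$, and let $Jh\to0$. Splitting (3) in the same way gives
$$H(A)=\tfrac12u_*^2\,\#\{\text{bursts that meet }A\}+O(J).$$
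With probability tending to one, a given burst is selected entirely or not at all, according to whether the sum of its $\ell_j-\Delta$ exceeds $u_*^2/2$. At $a=u_*/\sqrt k+z$, the optimal power therefore tends to $\Phi(z\sqrt k)$. For $k\ge2$, Proposition 8 applies at this SNR.

**Example 11 (Bursts within bursts).** Place $J=2^k$ equal peaks at the points $\sum_{i=1}^k\epsilon_i4^{-i}$, $\epsilon_i\in\{0,1\}$, with $h=4^{-k}/(4\kappa)$. There are $2^{i-1}$ gaps of order $4^{-i}$ for each $i\le k$, and one gap of order $1$. So (8) gives $H([J])=O(J)$, and we may take $\tilde H=0$. The optimal power tends to one however slowly $a$ grows relative to $J$. In contrast, $u_*\sim\sqrt{2\log J}$.

## 4. Discussion

The familiar threshold $\sqrt{2\log(n/J)}$ describes the hardest arrangement. For a given arrangement, the price of multiplicity is the set function $H$, and it is paid jointly by groups of peaks. The lower bound holds for procedures that know nearly everything about the signal. At the accuracy of Corollary 6, a correct model for the clustering therefore cannot improve on SPAN, unless it specifies the distances almost exactly.

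The results have several limitations. The noise is white, while STEM allows stationary correlated noise. In the continuum, the algorithm needs well-separated peaks and the order of magnitude of their SNRs. Its exact FDR guarantee there concerns empty windows, and the stricter count $V$ is controlled only through (5). All power statements neglect $o(J)$ peaks, so they do not address exact recovery when $J$ is large. At a sharp transition, $\pi(\Delta)$ and $\pi(-\Delta)$ may differ; the theorems then locate the transition without giving the power inside it. Finally, the constants in Algorithm 1 were chosen for the proofs, and its behavior at moderate SNR has not been studied.

## 5. Technical details

Throughout, $C$ is a constant that may change from line to line, with the dependence allowed in the theorem being proved.

### 5.1. Supporting results

For a set function $F$, define the *deficit* $\operatorname{def}_F(B)=\max F-F(B)$. The following facts are standard.

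**Lemma 12.** *Let $-F$ be submodular, and let $A(y)$ maximize $F(A)-y|A|$. For all sets $B,B'$ and all $\Delta>0$,*
$$\Delta|A(\Delta)\setminus B|\le\operatorname{def}_F(B),\qquad\Delta|B\setminus A(-\Delta)|\le\operatorname{def}_F(B),$$
$$\operatorname{def}_F(B\cap B')\le\operatorname{def}_F(B)+\operatorname{def}_F(B').$$

*Proof.* For $A=A(\Delta)$, we have $F(A\cup B)-F(B)\ge F(A)-F(A\cap B)\ge\Delta|A\setminus B|$. For $A=A(-\Delta)$, we have $F(A\cap B)-F(B)\ge F(A)-F(A\cup B)\ge\Delta|B\setminus A|$. Finally, $F(B\cap B')\ge F(B)+F(B')-\max F$. ∎

The proofs of Theorems 4 and 5 bound a deficit and then apply this lemma. Replacing $H$ by $\tilde H$ changes deficits by at most $2\max|\tilde H-H|$, which justifies the remark after Corollary 6.

*Proof of Proposition 2.* Add the peaks in the stated order. For $h_j\le r\le r_j$, peak $j$ adds volume $r^d$ in (3). For $r>r_j$, it adds at most $d\,r_jr^{d-1}$. The first range contributes $d\log(r_j/h_j)$, and the second contributes at most $d^2$. ∎

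Fix a minimum spanning tree of the centers, with edge lengths $|e|$. An *$r$-cluster* is a connected component of the graph on $\{j:h_j\le r\}$ formed by the tree edges of length at most $r$. By (2), both ends of such an edge lie in this vertex set. Distinct $r$-clusters are more than $r$ apart.

As $r$ runs over $(0,1)$, at most $2J-1$ clusters occur, and any two are nested or disjoint. A cluster $I$ exists for $r_I^-\le r<r_I^+$. Here $r_I^-$ is its longest edge length, or $h_j$ if $I=\{j\}$. The number $r_I^+$ is its distance to the other centers, or $1$ if $I=[J]$. Let $n_r(A)$ be the number of $r$-clusters that meet $A$, and put
$$H_1(A)=d\int_0^1n_r(A)\frac{dr}r=d\sum_{I:\,I\cap A\ne\varnothing}\log(r_I^+/r_I^-).\tag{9}$$

Let $T_A$ be the set of dyadic cubes that, for some $j\in A$, contain $t_j$ and have side at least $h_j$. Let $\chi_j$ count the dyadic cubes of side at least $h_j$ that meet $\mathbb B(t_j,h_j)$ but do not contain $t_j$.

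**Lemma 13.** *We have $0\le H-H_1\le d^2J$, $\mathrm E\chi_j\le C$ and*
$$\mathrm E\max_A\big|(d\log2)|T_A|-H(A)\big|\le CJ.$$

*Proof.* Balls in (3) that belong to different $r$-clusters are disjoint. A cluster meeting $A$ contributes a volume between $r^d$ and $r^d+dr^{d-1}\sum|e|$, where the sum is over its edges. After integration over $r\ge|e|$, each edge contributes at most $d^2$. This proves the first claim.

At most $3^d$ cubes of side $\gamma\ge h_j$ meet $\mathbb B(t_j,h_j)$. The probability that more than one does is at most $2dh_j/\gamma$. Summing over dyadic $\gamma$ bounds $\mathrm E\chi_j$.

The number of cubes of side $\gamma$ in $T_A$ lies between $n_\gamma(A)$ and $n_\gamma(A)+X_\gamma$. Here $X_\gamma$ counts the tree edges of length at most $\gamma$ whose ends lie in different cubes of side $\gamma$. An edge is cut with probability at most $d|e|/\gamma$, so $\mathrm E\sum_\gamma X_\gamma\le2dJ$. The function $r\mapsto n_r(A)$ has total variation at most $2J$. Hence $(\log2)\sum_\gamma n_\gamma(A)$ is within $2J\log2$ of $\int_0^1n_r(A)\,dr/r$, and the last claim follows. ∎

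### 5.2. Control of FDR

For a set $M$ of computed indices, let $T(M)$ be the set of dyadic cubes that contain $Q_x$ for some $x\in M$. Define the score
$$\Psi(M)=\sum_{x\in M}(Y_x^2/2-\lambda)-\beta|T(M)|.$$
Since $|T(M)|$ is the size of a union, $-\Psi$ is submodular.

**Lemma 14.** *Almost surely, $\hat M$ is the unique maximizer of $\Psi$, and $\operatorname{def}_\Psi(M^\circ)\le\lambda|\hat M|$. Let $\mathrm P_x$ denote probability given $U$ and all statistics other than $Y_x$. Under $\mathrm P_x$, the set $\hat M$ is constant on the event $\{x\in\hat M\}$, and*
$$\mathrm P_x(x\in M^\circ)\le e^{-\lambda+|\theta_x|\sqrt{2\lambda}}\,\mathrm P_x(x\in\hat M).\tag{10}$$

*Proof.* By induction, $\operatorname{Gain}(Q)_+$ is the best score in the subtree rooted at $Q$. Ties have probability zero, and backtracking shows that $\hat M$ is the maximizer. Forbidding an index $x\in\hat M$ removes the amount $Y_x^2/2-\lambda$ at $Q_x$. On its way to the root, this loss is capped by $\operatorname{Gain}(Q)$ at each $Q\supset Q_x$. Therefore
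$$m_x=\max\Psi-\max_{M\not\ni x}\Psi(M),\qquad x\in\hat M.$$

For $x\in\hat M\setminus M^\circ$, let $M_x$ be the best set omitting $x$. Its deficit is less than $\lambda$, so it contains $M^\circ$. Thus $M^\circ=\hat M\cap\bigcap_xM_x$, and Lemma 12 gives $\operatorname{def}_\Psi(M^\circ)\le\lambda|\hat M|$.

The best set containing $x$ does not depend on $Y_x$. Its score minus the best score without $x$ equals $(Y_x^2-\tau)/2$, where $\tau\ge2\lambda$ does not depend on $Y_x$. So $x\in\hat M$ means $Y_x^2>\tau$, and $x\in M^\circ$ means $Y_x^2\ge\tau+2\lambda$. The density of $Y_x^2$ at $y$ is proportional to $y^{-1/2}e^{-y/2}\cosh(\theta_x\sqrt y)$. Replacing $y$ by $y+2\lambda$ multiplies it by at most $e^{-\lambda+|\theta_x|\sqrt{2\lambda}}$, which gives (10). ∎

*Proof of Theorem 3.* A false report on the lattice, or an empty report in the continuum, comes from an index $x\in M^\circ$ with $\theta_x=0$. By step 4 and Lemma 14, the expected proportion of such reports is at most
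$$\alpha e^\lambda\,\mathrm E\sum_{x:\,\theta_x=0}\frac{1\{x\in M^\circ\}}{|\hat M|\vee1}\le\alpha\,\mathrm E\sum_{x:\,\theta_x=0}\frac{1\{x\in\hat M\}}{|\hat M|\vee1}\le\alpha.\qquad∎$$

### 5.3. Power

In this section $a\ge a_0$, with $a_0$ sufficiently large. We write $X\preceq X'$ if $X\le X'+N$ for a random variable $N\ge0$ that does not depend on $M$ and satisfies $\mathrm EN\le CJ\Lambda$. Put $T_*=T_{[J]}$. The first lemma shows that the noise cannot pay for the cubes that lead to true peaks.

**Lemma 15.** *Simultaneously for all $M$,*
$$\frac12\sum_{x\in M}\xi_x^2-\lambda|M|-\beta|T(M)|\ \preceq\ -(d\log2)|T(M)\cap T_*|-|M|\log a.$$

*Proof.* Consider
$$X=\sum_M\exp\Big\{\frac{1-\delta}2\sum_{x\in M}\xi_x^2-6|M|\log a-(d\log2)|T(M)\setminus T_*|-\delta|T(M)|\Big\}\ge1.$$
Let $z(Q)$ be the expectation, given $U$, of the same sum for the subtree rooted at $Q$. Let $n_Q\le C$ be the number of indices attached to $Q$. Since $\mathrm Ee^{(1-\delta)\xi_x^2/2}=a$,
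$$z(Q)=1+\omega_Q\Big\{(1+a^{-5})^{n_Q}\prod_{Q'\text{ child of }Q}z(Q')-1\Big\},$$
where $\omega_Q=e^{-\delta}$ for $Q\in T_*$ and $\omega_Q=2^{-d}e^{-\delta}$ otherwise.

The descendants of a cube outside $T_*$ are outside $T_*$. For such cubes, induction gives $z(Q)\le1+a^{-5/2}$, because $e^{-\delta}(a^{-5/2}+Ca^{-5})\le a^{-5/2}$.

For $Q\in T_*$, let $\nu(Q)\ge1$ be the number of centers in $Q$, and put $\Theta=(1-e^{-\delta/2})^{-1}$. We have $(1+a^{-5})^{n_Q}(1+a^{-5/2})^{2^d}\le e^{\delta/2}$. A second induction therefore gives
$$z(Q)\le1+e^{-\delta/2}\Theta^{\nu(Q)}\le\Theta^{\nu(Q)}.$$
Hence $\mathrm E\log X\le J\log\Theta\le CJ\log a$. Each exponent in $X$ is at most $\log X$. Dividing this inequality by $1-\delta$, and using $6/(1-\delta)\le7$, proves the lemma with $N=2\log X$. ∎

In setting (b), define for every basis function, computed or not,
$$v_x^A=\sum_{j\in A}a_j|\langle g_j,\psi_x\rangle|,\qquad v_x=v_x^{[J]},\qquad\Gamma=\{x:v_x>1\}.$$

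**Lemma 16.** *In setting* (b), *there are $c>0$ and $b\ge2$, depending only on $(d,s,K)$, such that the following hold for every $U$.*

1. *$\sum_xv_x\le CJa$ and $|\Gamma|+\sum_{x\notin\Gamma}v_x\le CJa^q$.*
2. *If $v_x^A>1/a$, then $Q_x$ meets $S_j$ for some $j\in A$ with $h_j\le a^2\gamma_x$. In particular, all indices in $\Gamma$ are computed.*
3. *Each peak $j$ has an index $x_j$ with $|\langle g_j,\psi_{x_j}\rangle|\ge2c$.*
4. *If $a_j|\langle g_j,\psi_x\rangle|\ge ca/2$, then $Q_x$ meets $S_j$ and $h_j/b\le\gamma_x\le bh_j$.*

*Proof.* Use Taylor's theorem when $\gamma_x\le h_j$. Otherwise use $\|\psi_x\|_\infty\le C\gamma_x^{-d/2}$ and $\int|g_j|\le(2h_j)^{d/2}$. This gives
$$|\langle g_j,\psi_x\rangle|\le C\min\{(\gamma_x/h_j)^{s+d/2},(h_j/\gamma_x)^{d/2}\}.\tag{11}$$
At side $\gamma$, at most $C\max\{1,(h_j/\gamma)^d\}$ of these coefficients are nonzero. Since $q(s+d/2)>d$, both $\sum_x|\langle g_j,\psi_x\rangle|$ and $\sum_x|\langle g_j,\psi_x\rangle|^q$ are bounded, the first by a constant not involving $q$. Subadditivity of $y^q$ gives $\sum_xv_x^q\le CJa^q$, and part 1 follows. The squared coefficients of $g_j$ sum to one, which gives part 3. Part 4 follows from (11).

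If the conclusion of part 2 fails, then by (2) at most one peak of $A$ meets $Q_x$. In that case (11) gives $v_x^A\le Ca\cdot a^{-3}\le1/a$. ∎

We now set $\kappa=10b^2$, and let $\eta$ be a negative power of two with $dKb\eta\le2^{-d/2}/4$.

To every set $M$ of indices we associate a set $A_M$ of peaks and an error $w_M$. In setting (a), $A_M$ is the set of peaks in $M$, and $w_M=0$. In setting (b), put
$$f_M=\sum_{x\in M}\theta_x\psi_x,\qquad A_M=\{j:\langle f_M,g_j\rangle\ge1/a\},\qquad w_M=f_M-\mu_{A_M}.$$

**Lemma 17.** *Simultaneously for all $M$,*
$$\operatorname{def}_F(A_M)+\tfrac14\|w_M\|^2+|M|\log a\ \preceq\ \operatorname{def}_\Psi(M).$$

*Proof.* It suffices to prove the two inequalities
$$\max F\preceq\max\Psi,\qquad\Psi(M)\preceq F(A_M)-\tfrac14\|w_M\|^2-|M|\log a.\tag{12}$$

*(1) Setting (a).* Identify the peaks with their sites. Then
$$\tfrac12\sum_{x\in M}Y_x^2=\ell(A_M)+\tfrac12\sum_{x\in M}\xi_x^2.$$
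Also $T(A_M)\subset T(M)\cap T_*$, and $|T(A)|=|T_A|-2|A|$ for every $A$. Lemmas 13 and 15 give the second inequality. For the first, take $M=A(0)$ and use Lemma 13. The extra costs are $\lambda|M|\le8J\log a$ and $(\beta-d\log2)|T(M)|\le C\delta J(m+1)\le CJ$.

*(2) Setting (b), first inequality.* Let $A=A(0)$, let $\theta_x^A$ be the coefficients of $\mu_A$, and take $M=\{x\in\Gamma:v_x^A>1/a\}$. We have
$$Y_x^2/2\ge\theta_x^AY_x-(\theta_x^A)^2/2,$$
and the right side sums to $\ell(A)$ over the whole basis. Its terms with $x\notin M$ sum to at most
$$\sum_{x\in\Gamma}(v_x+|\xi_x|)/a+\sum_{x\notin\Gamma}v_x(1+|\xi_x|)\preceq0,$$
by Lemma 16(1). Also $\lambda|M|\le\lambda|\Gamma|\preceq0$.

By Lemma 16(2), for $x\in M$, each cube of side at least $a^2\gamma_x$ that contains $Q_x$ either lies in $T_A$ or is counted by some $\chi_j$. Thus
$$|T(M)|\le|T_A|+\sum_j\chi_j+|\Gamma|(1+2\log_2a).$$
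Lemma 13 now gives $\beta|T(M)|\preceq(1+C\delta)H(A)$. Since $F(A)\ge F(\varnothing)=0$, we have $\delta H(A)\le\delta\sum_j|\ell_j|\preceq0$. Hence $F(A)\preceq\Psi(M)$.

*(3) Setting (b), the tree of a general $M$.* Write $f,A,w$ for $f_M,A_M,w_M$. We claim that
$$|T_A\setminus T(M)|\le\sum_j\chi_j+CJ\log a.\tag{13}$$
For each $j\in A$, choose $t_j^*\in S_j$ with $f(t_j^*)^2\ge a^{-2}(2h_j)^{-d}$. Among the cubes of $T_{\{j\}}$, at most $\chi_j$ miss $t_j^*$, and at most $C\log a$ have side at most $a^4h_j$.

Every remaining cube of $T_A\setminus T(M)$ lies in a maximal dyadic cube $P\notin T(M)$. Its side exceeds $a^4h_P$, where $h_P=\min\{h_j:j\in A,\ t_j^*\in P\}$. On $P$, the function $f$ is a polynomial of degree less than $s$. Equivalence of norms therefore gives
$$\operatorname{vol}(P)\,a^{-2}h_P^{-d}\le C\int_Pf^2.$$
The number of dyadic subcubes of $P$ with side above $a^4h_P$ is at most
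$$2\operatorname{vol}(P)(a^4h_P)^{-d}\le Ca^{-2}\int_Pf^2.$$
The cubes $P$ are disjoint, and $\|f\|^2\le\|\mu\|^2\le K^2a^2J$. This proves (13).

*(4) Setting (b), second inequality.* By the definition of $A$, $\|f\|^2=\langle f,\mu\rangle\le\langle f,\mu_A\rangle+KJ$. Hence
$$\|f\|^2\le\|\mu_A\|^2-\|w\|^2+2KJ.$$
The coefficient of $w$ at $x$ is at most $v_x$ in absolute value, so
$$\int w\,dW\le\tfrac14\|w\|^2+\sum_{x\in\Gamma}\xi_x^2+\sum_{x\notin\Gamma}v_x|\xi_x|\preceq\tfrac14\|w\|^2.$$
Since $\ell(A)=\frac12\|\mu_A\|^2+\int\mu_A\,dW$, it follows that
$$\tfrac12\sum_{x\in M}Y_x^2=\tfrac12\|f\|^2+\int f\,dW+\tfrac12\sum_{x\in M}\xi_x^2\preceq\ell(A)-\tfrac14\|w\|^2+\tfrac12\sum_{x\in M}\xi_x^2.$$
By (13) and Lemma 13, $H(A)\preceq(d\log2)|T(M)\cap T_*|$. Lemma 15 now completes the proof of (12). ∎

*Proof of Theorem 4.* Lemma 17 with $M=\hat M$ gives $|\hat M|\log a\preceq0$. By Lemma 14, $\operatorname{def}_\Psi(M^\circ)\preceq0$. Apply Lemma 17 again, with $M=M^\circ$, $A=A_{M^\circ}$ and $w=w_{M^\circ}$. We obtain
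$$\mathrm E\big[\operatorname{def}_F(A)+\|w\|^2+|\hat M|\big]\le CJ\Lambda.\tag{14}$$
By Lemma 12, $\mathrm E|A(\Delta)\setminus A|\le CJ\Lambda/\Delta$. Since $\Delta\le a^2$, it remains to bound $\mathrm EV$ and $\mathrm E|A\setminus D|$ by $CJ\Lambda/a^2$.

Step 4 cannot increase $V$, and it discards at most $e^{-\lambda}|\hat M|/\alpha\le|\hat M|/a^2$ locations. We may therefore ignore it. In setting (a) we then have $D=A$, and (10) gives $\mathrm EV\le e^{-\lambda}\mathrm E|\hat M|$. This finishes (a).

In setting (b), call $x\in M^\circ$ *irregular* if $|\xi_x|\ge ca/2$, and *regular* otherwise. Let $N_{\rm irr}$ count the irregular indices. Using the Gaussian tail on $\Gamma$, and (10) off $\Gamma$,
$$\mathrm EN_{\rm irr}\le CJa^qe^{-c^2a^2/8}+e^{-\lambda+\sqrt{2\lambda}}\,\mathrm E|\hat M|\le CJ\Lambda/a^2.\tag{15}$$
An accepted regular index has $|\theta_x|\ge ca/2$.

Say that $x$ *belongs to* peak $j$ if $a_j|\langle g_j,\psi_x\rangle|\ge ca/2$. Call $\mathbb B(t_j,\kappa h_j)$ the *zone* of $j$. The zones are disjoint, so $\theta_x=a_j\langle g_j,\psi_x\rangle$ whenever $Q_x$ lies in zone $j$. If $x$ belongs to $j$, Lemma 16(4) has two consequences. First, $Q_x^*$ contains $S_j$, together with every cube of side $\eta\gamma_x$ that meets $S_j$. Second, $Q_x^*$ lies in zone $j$, as does every window of equal or smaller size that meets $Q_x^*$, because $1+b/2+9b^2\le\kappa$.

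Let $D_0$ be the set of peaks to which an accepted index belongs. Accepted windows are disjoint, so exactly one accepted index belongs to each $j\in D_0$.

*Missed peaks.* Let $j\in A\setminus D_0$. If $x_j\notin M^\circ$, then $|\langle w,\psi_{x_j}\rangle|\ge2ca$. If $x_j$ is in $M^\circ$ and regular, then $|Y_{x_j}|\ge ca$, so it was blocked by an earlier accepted index. That index lies in zone $j$. It is irregular, since otherwise it would belong to $j$. Thus, whenever $x_j\in M^\circ$, zone $j$ contains an irregular index. Consequently,
$$|A\setminus D_0|\le\|w\|^2/(2ca)^2+N_{\rm irr}.\tag{16}$$

*Extra reports.* Let $x$ be accepted, regular and belonging to no peak. Its window misses the supports of all peaks in $D_0$, so $\theta_x=\langle w+\mu_{A\setminus D_0},\psi_x\rangle$. By Bessel's inequality, the number of such $x$ is at most
$$C\big(\|w\|^2/a^2+|A\setminus D_0|\big).\tag{17}$$

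*Locations.* Let $x$ belong to $j$. We have $\max|f_j|\ge2^{-d/2}$. By the choice of $\eta$, the function $h_j^{d/2}g_j$ varies by at most $2^{-d/2}/4$ on a cube of side $\eta\gamma_x$. Compare the cube of that side containing a maximizer of $|g_j|$ with any such cube in $Q_x^*$ whose center is outside $S_j$. Their values of $|\int_P\mu|$ differ by at least $a/C$ noise standard deviations. Given $U$, a fixed family of at most $C$ cubes is involved over all $x$ belonging to $j$. So the probability that $j\in D_0$ and its location falls outside $S_j$ is at most $Ce^{-a^2/C}$.

Combining this bound with (14)–(17) bounds both $\mathrm EV$ and $\mathrm E|A\setminus D|$ by $CJ\Lambda/a^2$. ∎

### 5.4. Optimality

We construct a prior by shifting each cluster as a whole. Let $\rho_I$ be the sum of the edge lengths and the half-widths $h_j$ within the cluster $I$. Draw independent shifts $\zeta_I$, uniform on
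$$4\rho_I\mathbb Z^d\cap[-\varepsilon r_I^+/4,\ \varepsilon r_I^+/4]^d,$$
and let $N_I$ be the size of this set. Move peak $j$ to $t_j(\zeta)=t_j+\sum_{I\ni j}\zeta_I$. In the lattice model, $4\rho_I$ is a multiple of $2^{-m}$, so the peaks stay on the lattice. The possible balls $\mathbb B(t_j(\zeta),h_j)$ are called the *cells* of peak $j$.

**Lemma 18.**

1. *The prior is supported on $\mathcal N_\varepsilon(\mu)$.*
2. *Cells of different peaks are disjoint, and so are different cells of one peak.*
3. *Every possible placement of the peaks in $A$ has prior probability $e^{-H_0(A)}$, where $H_0(A)=\sum_{I:\,I\cap A\ne\varnothing}\log N_I$. Moreover, $\max|H_0-H|\le CJ\log(1/\varepsilon)$.*

*Proof.* If $I'\subsetneq I$, then $r_{I'}^+\le r_I^-\le\rho_I$. If $N_I>1$, then $\rho_I\le r_I^+/32$. Along a chain of clusters with $r_I^+\le r$, the norms of the shifts are therefore dominated by a geometric series, and their sum is at most $\varepsilon r/2$. A cluster containing exactly one of $i$ and $j$ has $r_I^+\le|t_i-t_j|$. This proves part 1.

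Consider two families $\zeta,\zeta'$ and two peaks $i,j$, possibly equal. Suppose the families differ on some cluster containing both peaks, and let $I$ be the largest such cluster. Then
$$|t_i(\zeta)-t_j(\zeta')|\ge4\rho_I-\varepsilon\rho_I-|t_i-t_j|>2\rho_I\ge h_i+h_j.$$
If there is no such cluster and $i\ne j$, the distance is at least $(1-\varepsilon)|t_i-t_j|\ge h_i+h_j$. This proves part 2. It also shows that the cell of peak $j$ determines all $\zeta_I$ with $I\ni j$, which gives the probability in part 3.

We have $N_I^{1/d}=2\lfloor\varepsilon r_I^+/(16\rho_I)\rfloor+1$. Hence $\log N_I$ is within $C\log(1/\varepsilon)$ of $d\log^+(r_I^+/\rho_I)$, where $\log^+=\max(\log,0)$. Furthermore,
$$0\le\log\frac{r_I^+}{r_I^-}-\log^+\frac{r_I^+}{\rho_I}=\int_{r_I^-}^{r_I^+}1\{r\le\rho_I\}\frac{dr}r\le\int_{r_I^-}^{r_I^+}\frac{\rho_I}{r^2}\,dr.$$
Sum the last integral over $I$. An edge length or half-width $y$ enters only for $r\ge y$, and through one cluster at each $r$. It therefore contributes at most $1$, and the total is at most $2J$. Now apply (9) and Lemma 13. ∎

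*Proof of Theorem 5.* Draw the signal from the prior, and take expectations under the joint law. Put $F_0=\ell-H_0$. Let $\mathcal Z$ be the prior average, over $\zeta'$, of the likelihood ratio against the zero signal. Let $\mathcal Z_B$ be the contribution of those $\zeta'$ that place exactly the peaks in $B$ in their true cells.

*(1) An upper bound for $\mathcal Z_B$.* Each likelihood ratio is a product over peaks, and a correctly placed peak contributes $e^{\ell_j}$. By Lemma 18(2), the other factors involve only the noise in disjoint cells that carry no signal. Given the true signal and all $\ell_j$, their product has mean one. Hence
$$X_1=\sum_B\mathcal Z_Be^{-F_0(B)}\qquad\text{satisfies}\qquad\mathrm EX_1\le2^J.$$

*(2) A lower bound for $\mathcal Z$.* For each $A$, write $\sum_{B\supset A}\mathcal Z_B=e^{F_0(A)}L_A$. Given the true cells of $A$, the factor $L_A$ is the density of the conditional law of the data with respect to its law when only those peaks are present. Thus $\mathrm E[1/L_A]\le1$, and
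$$X_2=e^{\max F_0}/\mathcal Z\le\sum_A1/L_A\qquad\text{satisfies}\qquad\mathrm EX_2\le2^J.$$

*(3) The reported list.* Let $\mathcal F$ be the family of sets of at most $J$ cells, each of which contains a reported location. It is determined by the output of the procedure. Since $R\le J+V$,
$$|\mathcal F|\le\binom{R+J}J\le\{e(2+V/J)\}^J.$$
For $\sigma\in\mathcal F$, let $p(\sigma)$ be the posterior probability that all cells in $\sigma$ are occupied. Conditioning on the data and on any auxiliary randomness shows, with $0/0=0$, that
$$X_3=\frac1{|\mathcal F|}\sum_{\sigma\in\mathcal F}\frac{1\{\text{all cells in }\sigma\text{ are occupied}\}}{p(\sigma)}\qquad\text{satisfies}\qquad\mathrm EX_3\le1.$$

*(4) Conclusion.* The true cells of the detected peaks form a member $\sigma_D$ of $\mathcal F$. Therefore
$$\frac1{|\mathcal F|X_3}\le p(\sigma_D)=\frac1{\mathcal Z}\sum_{B\supset D}\mathcal Z_B\le X_1X_2\exp\Big\{-\min_{B\supset D}\operatorname{def}_{F_0}(B)\Big\}.$$
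By Lemmas 12 and 18,
$$\Delta|D\setminus A(-\Delta)|\le\min_{B\supset D}\operatorname{def}_F(B)\le\log(X_1X_2X_3|\mathcal F|)+CJ\log(1/\varepsilon).$$
Applying Jensen's inequality to each $X_i$ gives
$$\Delta\,\mathrm E|D\setminus A(-\Delta)|\le CJ\log(1/\varepsilon)+J\,\mathrm E\log(1+V/J).$$
The prior has finite support, so this inequality holds under at least one of its signals. One more application of Jensen's inequality gives (6).

For (7), apply (6) to the modified procedure that reports nothing when $R>\Delta J$. It has $V\le\Delta J$. On the event $R>\Delta J$, the original procedure satisfies $|D|/J\le1\le V/R+1/\Delta$. Its power thus exceeds that of the modified procedure by at most $\operatorname{FDR}+1/\Delta$. ∎

*Proof of Corollary 6.* The lower bound follows from (6), because $\Delta^{-1}\log(1+\mathrm EV/J)\le\mathrm EV/J$. Every signal in $\mathcal N_\varepsilon(\mu)$ satisfies the conditions of Theorem 4. By Proposition 2, its search cost is within $(d^2+d\log2)J$ of that of $\mu$. The upper bound follows from (5) and the remark after Lemma 12. ∎

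### 5.5. Consequences

*Proof of Proposition 7.* By Lemma 12, the sets $A_y$ increase with $y$, and so $A_y=\{j:u_j^2/2\le y\}$. The convex function $\max_A\{y|A|-H(A)\}$ vanishes for $y\le0$ and has right derivative $|A_y|$. It therefore equals $\sum_j(y-u_j^2/2)_+$. For large $y$ it also equals $yJ-H([J])$, which proves the first claim.

Let all $a_j=a$ and $y=a^2/2-\Delta$. The set $A(\Delta)$ has deficit at most $a\sum_j|Z_j|$ for the function $y|A|-H(A)$. By Lemma 12, both $|A_{y-\omega a}\setminus A(\Delta)|$ and $|A(\Delta)\setminus A_{y+\omega a}|$ are at most $\sum_j|Z_j|/\omega$. Taking expectations gives the second claim.

For $d=1$, let $\sigma_1,\dots,\sigma_J$ be the gaps, which sum to one. Then
$$H([J])=\sum_j\int_h^1\min(\sigma_j,r)\frac{dr}{r^2}=\sum_j\log(\sigma_j/h)+J-1,$$
and (8) follows. ∎

*Proof of Proposition 8.* Standardize the smoothed process $y(t)$ to unit variance, and put $u=(u_*+\max_ja_j)/2$. On $S_j$, its mean is at most $a_j$, by (2) and the Cauchy–Schwarz inequality. The supremum of its noise over $\mathbb B(t_j,h)$ has a law that does not depend on $j$ or $h$. So the expected number of supports on which $y$ exceeds $u$ is $o(J)$.

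Since $Jh\to0$, there are eventually at least $1/(7h)$ disjoint intervals of length $6h$ that are free of signal. If $t$ is the midpoint of one of them, then $y(t-2h)$, $y(t)$ and $y(t+2h)$ are independent standard normal. With probability $\{1-\Phi(u)\}/4$, the middle value exceeds $u$ and the other two are negative, which forces a false local maximum above $u$. These events are independent across the intervals. Their expected number, divided by $J$, is at least $\{1-\Phi(u)\}e^{u_*^2/2}/28\to\infty$.

Hence, with probability tending to one, every threshold at most $u$ gives $V/R\ge1-o(1)$. It follows that
$$\operatorname{Power}\le\mathrm P(\text{threshold}\le u)+o(1)\le\operatorname{FDR}+o(1).\qquad∎$$
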